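# Exponential Squared Loss with Infinite-Variance Covariates: Oracle Properties and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Jiang, Huang and Zhang (2013) established the oracle property of penalized regression with the exponential squared loss for covariates with a finite third moment, and asked whether this condition can be relaxed. We answer the question for i.i.d. covariates of fixed dimension without exact collinearity, and independent errors under which the loss identifies the coefficients. First, the unpenalized estimator has a normal limit at rate $\sqrt n$ under no moment condition. The limit is singular exactly when some covariate has infinite variance. Second, we prove a lower bound for every estimator whose truncated squared prediction error grows at most linearly in the number of outliers. If the covariates have a moment of some positive order and the error density is regular, such an estimator can be asymptotically normal after standardization by the sample design matrix only if the largest leverage tends to zero. For the exponential squared loss, this condition is also sufficient. Third, the adaptive LASSO with BIC-type tuning has the oracle property if each inactive covariate satisfies $E\min(x_j^2,t^2)=o(\log^2t)$. This condition is necessary when the active covariates have finite variance and the initial estimates of the inactive coefficients have nondegenerate limits. With an $L_0$ penalty, the oracle property needs no moment condition.

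**Keywords**

Robust regression; Variable selection; Heavy-tailed covariates; Leverage; Lower bound

## 1. INTRODUCTION

A main reason to use a bounded loss in regression is that it protects against observations with extreme covariates. Yet the sampling theory for such losses usually assumes that the covariates of the good observations are not extreme. This assumption is doubtful for variables such as insurance claims, firm sizes and network degrees, whose largest values are genuine.

Building on Fan and Li (2001) and Zou (2006), Wang et al. (2013) proposed selecting variables by minimizing

$$\sum_{i=1}^n\phi(Y_i-\mathbf x_i^T\beta)+\omega_n\sum_{j=1}^d\frac{|\beta_j|}{|\tilde\beta_j|},\qquad \phi(t)=1-\exp(-t^2/\gamma),\tag{1.1}$$

where $\tilde\beta$ is an initial estimator and $\omega_n=\log n$. They called the procedure ESL-LASSO. They obtained its oracle property under $E\|\mathbf x\|^3<\infty$, which is part of their condition (C1), and left open how far that condition can be weakened.

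For bounded losses that are eventually constant, Yohai (1987) proved asymptotic normality, and Smucler and Yohai (2017) proved the oracle property, under $E\|\mathbf x\|^2<\infty$. Smucler (2016) treated regular fixed designs of growing dimension; Loh (2017) handled heavier-tailed covariates by downweighting them; and Hammouda et al. (2025) analyzed the exponential squared loss with sub-Gaussian covariates. For infinite variance, Davis et al. (1992) and Davis and Wu (1997) derived limit laws of M-estimators under regular variation. Morgenthaler (1989) and Stefanski (1991) observed that good leverage points can make high-breakdown estimators very inefficient. To our knowledge, there is neither an oracle theorem for bounded losses under a general covariate law nor a matching necessary condition.

We show that the answer differs for the three conclusions one would like to draw.

1. A possibly singular normal limit at rate $\sqrt n$ needs no moment or tail condition on the covariates.
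2. A normal limit after standardization by the sample design matrix holds exactly when the largest leverage vanishes. Necessity assumes a regular error density and a covariate moment of some positive order. It applies to every estimator that resists outliers in the sense of Section 3.1.
3. Sparsity of ESL-LASSO holds if $E\min(x_j^2,t^2)=o(\log^2t)$ for the inactive covariates. Every marginal law violating this condition occurs in a design for which sparsity fails.

The second statement resembles the theorem of Giné et al. (1997) on the Student statistic, but here the restriction comes from robustness. With normal errors, the standardized least squares estimator is exactly normal on every design of full rank.

Our proofs replace the covariance matrix, which may not exist, by a family of scatter matrices of the type studied by Maronna (1976) and Kent and Tyler (1991). These supply the envelopes for a standard peeling argument. The lower bound combines a change of measure with an induction over the scale of these matrices.

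Section 2 gives the sampling theory without moments. Section 3 presents the lower bound and the conditions for the oracle property. Section 4 contains examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. SAMPLING PROPERTIES WITHOUT MOMENT CONDITIONS

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with

$$Y_i=\mathbf x_i^T\beta_0+\varepsilon_i,\tag{2.1}$$

where $\mathbf x_i\in\mathbb R^d$, $d$ is fixed, and $\varepsilon_i$ is independent of $\mathbf x_i$. Write $X$ for the design matrix.

The loss $\phi$ may be any even function with values in $[0,1]$ that is nondecreasing on $[0,\infty)$ and for which $\psi=\phi'$ and $\psi'$ are bounded and Lipschitz. The exponential squared loss and Tukey's biweight both qualify. We use the following conditions.

**(A1)** $P(\mathbf x^T\delta=0)<1$ for every $\delta\ne0$.

**(A2)** The function $t\mapsto E\phi(\varepsilon-t)$ has its unique minimum at $0$, and both $a=E\psi'(\varepsilon)$ and $b=E\psi^2(\varepsilon)$ are positive.

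Condition (A1) is needed to identify $\beta_0$. For the exponential squared loss, (A2) holds for every $\gamma$ if $\varepsilon$ has a symmetric unimodal density. It strengthens the local curvature condition of Wang et al. (2013), because we study global minimizers. Put $v=b/a^2$.

Let $\tilde\beta$ be a measurable global minimizer of $\sum_i\phi(Y_i-\mathbf x_i^T\beta)$. The minimum is attained. Indeed, along a suitable minimizing sequence each residual either converges or diverges, the limits of the convergent ones are realized by some $\beta$, and at this $\beta$ the other terms are at most $\sup\phi$.

The directions of finite variance form a subspace

$$W=\{w\in\mathbb R^d:E(\mathbf x^Tw)^2<\infty\}.$$

Let the columns of $U$ be a basis of $W$ with $E(U^T\mathbf x\mathbf x^TU)=I$, and define

$$\Omega=UU^T,\tag{2.2}$$

with $\Omega=0$ if $W=\{0\}$. This matrix does not depend on the basis. It is nonsingular exactly when $E\|\mathbf x\|^2<\infty$, and then it equals $\{E(\mathbf x\mathbf x^T)\}^{-1}$.

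**Theorem 1** *Under (A1) and (A2),*

$$\sqrt n(\tilde\beta-\beta_0)=\frac1{a\sqrt n}\sum_{i=1}^n\Omega\mathbf x_i\psi(\varepsilon_i)+o_p(1)\xrightarrow{D}N(0,v\Omega).\tag{2.3}$$

*Moreover, $n(X^TX)^{-1}\to\Omega$ almost surely.*

**Remark 1** The usual standard error $\{v\,c^T(X^TX)^{-1}c\}^{1/2}$ is therefore valid for every contrast $c^T\beta$ with $c^T\Omega c>0$. This includes the intercept and the coefficient of any covariate with finite variance, however heavy-tailed the other covariates are.

## 3. LIMITS OF NORMALITY AND SPARSITY

### 3.1 A lower bound for resistant estimators

If $c^T\Omega c=0$, Theorem 1 says only that the error in $c^T\beta$ is $o_p(n^{-1/2})$. Inference on the whole vector from an estimator $\check\beta$ rests on

$$T_n(\check\beta)=(X^TX)^{1/2}(\check\beta-\beta_0).$$

The classical design condition for such statistics (Huber, 1973) is

$$h_n=\max_{i\le n}\mathbf x_i^T(X^TX)^{-1}\mathbf x_i\xrightarrow{P}0.\tag{3.1}$$

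Maller (1993) characterized (3.1) through the operator-normed domain of attraction of the normal law. We show that a large class of robust estimators cannot avoid it.

We measure error by

$$\rho(\delta)=E\min\{1,(\mathbf x^T\delta)^2\}.$$

Given a sample from (2.1) with coefficient $\beta$, let $\Delta_{n,m}$ be the supremum of $n\rho(\check\beta-\beta)$ over all ways of replacing at most $m$ observations. We call $\check\beta$ *resistant* if, for some constant $C_0\ge1$,

$$\lim_{m\to\infty}\limsup_{n\to\infty}\sup_\beta P_\beta(\Delta_{n,m}>C_0m)=0,\tag{3.2}$$

using outer probability if necessary. The constant may depend on the covariate and error laws. When $E\|\mathbf x\|^2<\infty$, (3.2) says that $m$ outliers leave an error of order at most $(m/n)^{1/2}$.

The lower bound uses two more conditions, in which KL denotes Kullback–Leibler divergence.

**(A3)** $E\|\mathbf x\|^\alpha<\infty$ for some $\alpha>0$.

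**(A4)** The error has a density $f$, and for every $L$ there is $C_L<\infty$ such that $\mathrm{KL}\{f(\cdot-t)\,\|\,f\}\le C_Lt^2$ for $|t|\le L$.

Normal, Laplace, logistic and Student errors, including Cauchy errors, satisfy (A4).

**Theorem 2** *Assume (A1), (A3) and (A4). Suppose that some resistant estimator $\check\beta$ satisfies, for one value of $\beta_0$ and some $A_0,c_0>0$,*

$$\limsup_{n\to\infty}P\{\|T_n(\check\beta)\|\ge t\}\le A_0e^{-c_0t^2}\quad\text{for all }t>0.\tag{3.3}$$

*Then (3.1) holds.*

Under these assumptions, failure of (3.1) thus excludes every normal limit, whatever its mean and covariance. The exponential squared loss attains this boundary.

**Corollary 1** *Under (A1) and (A2), $\tilde\beta$ is resistant, and (3.1) implies $T_n(\tilde\beta)\xrightarrow{D}N(0,vI)$. Under (A1)–(A4), the following are equivalent:*

- **i.** *$T_n(\tilde\beta)\xrightarrow{D}N(0,vI)$;*
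- **ii.** *$T_n(\check\beta)$ has a normal limit for some resistant estimator $\check\beta$;*
- **iii.** *$h_n\to0$ in probability.*

### 3.2 The oracle property

Let $\mathcal A=\{j:\beta_{0j}\ne0\}$, and define $\Omega_{\mathcal A}$ by applying (2.2) to the active covariates $\mathbf x_{\mathcal A}$ alone. An estimator $\hat\beta$ has the *oracle property* if

$$P(\hat\beta_{\mathcal A^c}=0)\to1\quad\text{and}\quad\sqrt n(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{D}N(0,v\Omega_{\mathcal A}).$$

By Theorem 1, this is the limit of the unpenalized estimator that knows $\mathcal A$. In (1.1) we take the weights from the estimator $\tilde\beta$ of Section 2, and fix $\beta_j=0$ if $\tilde\beta_j=0$.

**Theorem 3** *Assume (A1) and (A2), and let $\omega_n\to\infty$ with $\omega_n=o(\sqrt n)$. Let $\hat\beta$ be a global minimizer of (1.1), and consider the condition*

$$E\min(x_j^2,n\omega_n^2)=o(\omega_n^2).\tag{3.4}$$

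- **i.** *If (3.4) holds for every $j\notin\mathcal A$, then $\hat\beta$ has the oracle property. The same is true with weights from any $\sqrt n$-consistent estimator.*
- **ii.** *Suppose that $E\|\mathbf x_{\mathcal A}\|^2<\infty$ and that (3.4) fails for some $j\notin\mathcal A$ with $\Omega_{jj}>0$. Then $\limsup_nP(\hat\beta_{\mathcal A^c}\ne0)>0$.*
- **iii.** *If the penalty in (1.1) is replaced by $\omega_n\#\{j:\beta_j\ne0\}$, a global minimizer has the oracle property with no further condition.*

For the choice $\omega_n=\log n$ of Wang et al. (2013), monotonicity shows that (3.4) is equivalent to

$$E\min(x_j^2,t^2)=o(\log^2t),\qquad t\to\infty.\tag{3.5}$$

Condition (3.4) holds for all admissible sequences $\omega_n$ if and only if $Ex_j^2<\infty$. To see the necessity, take $\omega_n^2=E\min(x_j^2,n)$.

**Remark 2** For the exponential squared loss, Theorems 1 and 3 remain true when $\gamma$ is replaced by a data-dependent $\gamma_n=\gamma+o_p(n^{-1/2})$, as in the oracle theorem of Wang et al. (2013).

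## 4. EXAMPLES

Both examples use the exponential squared loss and $N(0,\sigma^2)$ errors.

**Example 1.** Let $\mathbf x=(1,\xi,\xi+\zeta)^T$ and $\beta_0=(1,0,0)^T$, where $E\xi^2=\infty$ and $\zeta$ is an independent standard normal variable. We can take $(1,0,0)^T$ and $(0,-1,1)^T$ as the columns of $U$, so $\Omega_{22}=\Omega_{33}=1$. By Theorem 3, ESL-LASSO has the oracle property if and only if $\xi$ satisfies (3.5). Hence no weaker condition on the marginal law of an inactive covariate can replace (3.5).

Leverages are unchanged if we pass to $(1,\xi,\zeta)$. The normalized columns of this design are asymptotically orthogonal, by the argument in (A.10) below. So (3.1) holds exactly when $\max_i\xi_i^2/\sum_i\xi_i^2\to0$ in probability. By O'Brien (1980), this is equivalent to slow variation of $E\xi^21\{|\xi|\le t\}$.

Table 1 shows that all four combinations of the two conclusions occur. Its lacunary law puts mass $2^k/t_k^2$ at $t_k=\exp(2^k)$ for $k\ge1$, and the remaining mass at zero. The truncated second moment of this law roughly doubles at each $t_k$, so it is not slowly varying.

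*Table 1. Conclusions in Example 1. The limit (2.3) holds in every row.*

| Law of $\xi$ | Order of $E\min(\xi^2,t^2)$ | $T_n(\tilde\beta)$ asymptotically normal | ESL-LASSO has the oracle property |
|---|---|---|---|
| Student, 2 degrees of freedom | $\log t$ | Yes | Yes |
| $P(\lvert\xi\rvert>t)\sim t^{-2}\log t$ | $\log^2t$ | Yes | No |
| Lacunary | $\log t$ | No | Yes |
| Cauchy | $t$ | No | No |

**Example 2.** Condition (A3) cannot be deleted from Theorem 2. Let $d=1$ and $x=\exp(1/V)$, with $V$ uniform on $(0,1)$. Then $h_n\to1$ in probability, and yet $T_n(\tilde\beta)\xrightarrow{D}N(0,\sigma^2)$. With tails this heavy, the estimator asymptotically interpolates the observation with the largest covariate and has the same limit as least squares.

## 5. DISCUSSION

The third moment in the theory of ESL-LASSO can be removed from the active covariates and reduced to (3.5) for the inactive ones. The remaining requirement comes from the adaptive $L_1$ penalty, since it disappears with an $L_0$ penalty. The leverage condition has a different origin: under the assumptions of Theorem 2, no change of loss avoids it as long as the estimator stays resistant.

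Our results concern global minimizers in fixed dimension. We have not analyzed the quadratic approximation or the variance-based choice of $\gamma$ in Wang et al. (2013). Theorem 2 concerns standardization by $X^TX$, and does not cover estimators known only to have a positive breakdown point. The necessity of (3.4) is asserted only for the designs in Theorem 3(ii).

## APPENDIX

Write $\tau(t)=\min(1,|t|)$, and set

$$L_n(\delta)=\sum_i\{\phi(\varepsilon_i-\mathbf x_i^T\delta)-\phi(\varepsilon_i)\},\qquad D_n(\delta)=\sum_i\tau^2(\mathbf x_i^T\delta).$$

Constants $C$ may depend on $d$, $\phi$ and the laws of $\mathbf x$ and $\varepsilon$. Both $\phi$ and $\psi$ change by at most $C\tau(t)$ under a shift by $t$. Condition (A2) gives $E\psi(\varepsilon)=0$ and, for some $\kappa>0$,

$$E\phi(\varepsilon-t)-E\phi(\varepsilon)\ge\kappa\tau^2(t).\tag{A.1}$$

This follows from $a>0$ near zero, from uniqueness on compact sets away from zero, and from $E\phi(\varepsilon-t)\to\sup\phi>E\phi(\varepsilon)$ at infinity.

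**Lemma 1** *Under (A1), there are $r_0\ge1$ and matrices $S_r\succeq I$, $r\ge r_0$, such that, with $q_r=\mathbf x^TS_r^{-1}\mathbf x$,*

$$S_r=rE\frac{\mathbf x\mathbf x^T}{1+q_r}.\tag{A.2}$$

*The matrix $S_r/r$ is nondecreasing in $r$, and*

$$E\min(1,q_r)\le\frac{2d}r,\qquad r\rho(\delta)\ge\min(1,\delta^TS_r\delta).\tag{A.3}$$

*Under (A3), $\log\det S_r=O(\log r)$.*

*Proof of Lemma 1.* The map $\Phi_r(S)=rE\{\mathbf x\mathbf x^T/(1+\mathbf x^TS^{-1}\mathbf x)\}$ is nondecreasing in $S$ and in $r$. By (A1), $\Phi_r(I)\succeq I$ for all $r$ above some $r_0\ge1$. Also $\Phi_r(tI)\preceq tI$ whenever $t\ge1$ and $rE\{\|\mathbf x\|^2/(t+\|\mathbf x\|^2)\}\le1$, which holds for large $t$.

The iterates of $\Phi_r$ started at $I$ therefore increase to a limit $S_r\preceq tI$. Dominated convergence gives (A.2). The construction makes $S_r$ nondecreasing in $r$, and then (A.2) shows the same for $S_r/r$. Under (A3) we may assume $\alpha\le2$ and take $t=\max\{1,(rE\|\mathbf x\|^\alpha)^{2/\alpha}\}$, which bounds the determinant.

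Multiplying (A.2) by $S_r^{-1}$ and taking traces gives $rE\{q_r/(1+q_r)\}=d$. This proves the first part of (A.3). If $\delta^TS_r\delta\le1$, then $(\mathbf x^T\delta)^2\le q_r$, so

$$\delta^TS_r\delta=rE\frac{(\mathbf x^T\delta)^2}{1+q_r}\le r\rho(\delta).$$

The remaining case follows by shrinking $\delta$. ∎

Taking $r=r_0$ gives

$$\rho(\delta)\ge r_0^{-1}\min(1,\|\delta\|^2).\tag{A.4}$$

For $k\ge1$, let $B_k=\{\delta:n\rho(\delta)<k\}$. There is a function $F$ with

$$\sup_{\delta\in B_k}\tau(\mathbf x^T\delta)\le F(\mathbf x),\qquad nEF^2\le Ck.\tag{A.5}$$

If $n/k\ge r_0$, take $F^2=\min(1,q_{n/k})$ and use (A.3). Otherwise take $F=1$.

**Lemma 2** *Under (A1) and (A2), $Z_n=\sup_\delta\{\kappa n\rho(\delta)/2-L_n(\delta)\}=O_p(1)$.*

*Proof of Lemma 2.* For a pointwise measurable VC-subgraph class with envelope $F$, the expected supremum of the absolute centered sums over $n$ i.i.d. observations is at most $C(nEF^2)^{1/2}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

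The functions $\phi(\varepsilon-\mathbf x^T\delta)-\phi(\varepsilon)$ form such a class. They are continuous in $\delta$, and they arise from $|\varepsilon-\mathbf x^T\delta|$ by a monotone transformation and the subtraction of a fixed function. By (A.5), $V_k=\sup_{B_k}|L_n-EL_n|$ satisfies $EV_k\le C\sqrt k$.

By Markov's inequality, with probability at least $1-CK^{-1/2}$ we have $V_k\le\kappa k/4$ for all $k=2^lK$, $l\ge0$. By (A.1), $EL_n\ge\kappa n\rho$. On this event, the expression defining $Z_n$ is therefore at most $\kappa K/4$ on $B_K$, and at most zero on each $B_{2^lK}\setminus B_{2^{l-1}K}$, $l\ge1$. ∎

**Lemma 3** *Assume (A1) and (A2), and let $\delta_n$ be random with $n\rho(\delta_n)=O_p(1)$. Then $\sqrt n\delta_n=O_p(1)$ and $D_n(\delta_n)=O_p(1)$. If also $\sum_iU^T\mathbf x_i\psi(\varepsilon_i-\mathbf x_i^T\delta_n)=o_p(\sqrt n)$, then $\sqrt n\delta_n$ has the expansion in (2.3).*

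*Proof of Lemma 3.* The first two claims follow from (A.4) and (A.5).

Fix $k$. For any deterministic sequence $\delta_n'\in B_k$, the vectors $\sqrt n\delta_n'$ are eventually bounded. By Fatou's lemma, each limit point $w$ satisfies $E(\mathbf x^Tw)^2\le k$, so it lies in $W$. Hence the distance from $\sqrt n\delta$ to $W$ tends to zero uniformly over $\delta\in B_k$. It follows that

$$\sqrt n\delta_n=U\theta_n+o_p(1),\qquad\theta_n=O_p(1).$$

This settles the case $W=\{0\}$. Otherwise put $w_i=U^T\mathbf x_i$ and consider

$$n^{-1/2}\sum_iw_i\{\psi(\varepsilon_i)-\psi(\varepsilon_i-\mathbf x_i^T\delta_n)\}.\tag{A.6}$$

For fixed $R$, Taylor expansion and the law of large numbers show that the terms with $\|\mathbf x_i\|\le R$ contribute

$$aE[w_1w_1^T1\{\|\mathbf x_1\|\le R\}]\,\theta_n+o_p(1).$$

By Cauchy–Schwarz, the contribution of the other terms has norm at most

$$C\Big[n^{-1}\sum_i\|w_i\|^21\{\|\mathbf x_i\|>R\}\Big]^{1/2}D_n(\delta_n)^{1/2}.$$

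Since $Ew_1w_1^T=I$, letting $n\to\infty$ and then $R\to\infty$ shows that (A.6) equals $a\theta_n+o_p(1)$. By hypothesis it also equals $n^{-1/2}\sum_iw_i\psi(\varepsilon_i)+o_p(1)$. Multiplying by $U/a$ gives the expansion. ∎

*Proof of Theorem 1.* Put $\tilde\delta=\tilde\beta-\beta_0$. Since $L_n(\tilde\delta)\le0$, Lemma 2 gives $n\rho(\tilde\delta)=O_p(1)$. The gradient vanishes at $\tilde\beta$, so Lemma 3 and the central limit theorem give (2.3).

For the second claim, $X^TX$ is eventually invertible by (A1), and

$$nc^T(X^TX)^{-1}c=\max_w\Big\{2c^Tw-n^{-1}\sum_i(\mathbf x_i^Tw)^2\Big\}.$$

Restricting $w$ to $W$ shows that the lower limit is at least $c^T\Omega c$. Discarding the terms with $\|\mathbf x_i\|>R$ shows that the upper limit is at most $c^T\Sigma_R^{-1}c$, where $\Sigma_R=E[\mathbf x\mathbf x^T1\{\|\mathbf x\|\le R\}]$ and $R$ is large.

The maximizers $\Sigma_R^{-1}c$ stay bounded as $R\to\infty$. For a limit point $w$, Fatou's lemma gives

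$$0\le\lim_Rc^T\Sigma_R^{-1}c\le2c^Tw-E(\mathbf x^Tw)^2.$$

Thus $w\in W$, and the right side is at most $c^T\Omega c$. ∎

*Proof of Theorem 2.* Put $\vartheta=1/(16dC_0)$ and $g_r(t)=rP(q_r>t^2)$. Since $S_{Kr}\succeq KS_r$ for $K\ge1$,

$$g_{Kr}(t)\le Kg_r(t\sqrt K).\tag{A.7}$$

**Step 1: arbitrarily large good scales exist.** Let $K=2d/\vartheta$. Along $r=K^lr_0$, the increments of $\log\det S_r$ are nonnegative and have bounded averages, by Lemma 1. So for some $L\ge1$, infinitely many of them are at most $\log L^2$.

All eigenvalues of $S_r^{-1}S_{Kr}$ are at least one. For these $r$ we therefore have $S_{Kr}\preceq L^2S_r$, and (A.3) gives

$$g_r(L)\le rP(q_{Kr}>1)\le\vartheta.$$

Fix this $L$, and call any $r\ge r_0$ *good* if $g_r(L)\le\vartheta$.

**Step 2: at good scales the tail of $g_r$ is sub-Gaussian.** We claim that there are $A_1,c_1>0$ such that, for every $M\ge L$,

$$\limsup_{r\to\infty,\ r\text{ good}}g_r(M)\le A_1e^{-c_1M^2}.\tag{A.8}$$

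Suppose that $g_r(M)\ge p>0$ along a sequence of good $r\to\infty$. Then $p\le\vartheta\le1$. Write $z=S_r^{-1/2}\mathbf x$. For some coordinate vector $e$, which may depend on $r$, the event

$$\Gamma=\{\|z\|>M,\ |e^Tz|\ge\|z\|/\sqrt d\}$$

satisfies $p/(dr)\le P(\Gamma)\le\vartheta/r$.

Let $\delta^*=S_r^{-1/2}e$ and $n=\lceil kr\rceil$, where $k$ is large and fixed. Draw a sample of size $n$ with coefficient $\beta_0+\delta^*$, and modify its observations independently as follows.

- With probability $\vartheta/r$, replace the observation by a draw from the model with coefficient $\beta_0$, conditioned on $\Gamma$.
- Otherwise, if $\|z\|>L$, subtract $\mathbf x^T\delta^*$ from its response.

Let $Q$ be the resulting law of one observation, and let $P$ be its law under (2.1).

Each observation is altered with probability at most $2\vartheta/r$. Put $m=\lceil3\vartheta k\rceil$, which is at most $4\vartheta k$ for large $k$. By Chebyshev's inequality and (3.2), for all large $k$ and then all large $r$, the following hold together with probability at least $1/2$:

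- at most $m$ observations are altered;
- at least $\vartheta k/2$ observations lie in $\Gamma$;
- $n\rho(\check\beta-\beta_0-\delta^*)\le C_0m$.

On this event, $r\rho(\check\beta-\beta_0-\delta^*)\le1/(4d)$. By (A.3),

$$\|S_r^{1/2}(\check\beta-\beta_0)-e\|\le\frac1{2\sqrt d}.$$

Every observation in $\Gamma$ then has $|\mathbf x^T(\check\beta-\beta_0)|\ge M/(2\sqrt d)$. Consequently,

$$Q^n(\mathcal E)\ge\tfrac12,\qquad\mathcal E=\{\|T_n(\check\beta)\|^2\ge\vartheta kM^2/(8d)\}.$$

We now bound the divergence. Let $P_1$ be obtained from $P$ by adding $e^Tz\,1\{\|z\|\le L\}$ to the response. By (A4) and (A.2),

$$\mathrm{KL}(P_1\|P)\le C_L(1+L^2)E\frac{(e^Tz)^2}{1+\|z\|^2}=\frac{C_L(1+L^2)}r.$$

Off $\Gamma$, we have $Q=(1-\vartheta/r)P_1$. On $\Gamma$, we have $P_1=P$ because $M\ge L$, and $dQ/dP\le1+\vartheta d/p\le2d/p$. Also $Q(\Gamma)\le2\vartheta/r$. Since $n\le2kr$,

$$\mathrm{KL}(Q^n\|P^n)\le2k\{C_L(1+L^2)+2\vartheta\log(2d/p)\}.$$

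The data-processing inequality gives

$$\mathrm{KL}(Q^n\|P^n)\ge\tfrac12\log\{1/P^n(\mathcal E)\}-\log2.$$

Let $r\to\infty$ and apply (3.3). Then divide by $k$ and let $k\to\infty$. The result is

$$\frac{c_0\vartheta M^2}{8d}\le4C_L(1+L^2)+8\vartheta\log(2d/p).$$

Solving for $p$ proves (A.8), with $c_1=c_0/(64d)$ and $A_1$ independent of $M$.

**Step 3: good scales propagate.** Choose $K_0>1$ with $K_0A_1\exp(-c_1L^2K_0)<\vartheta$. By (A.7) and (A.8), $K_0r$ is good whenever $r$ is good and sufficiently large. By Step 1, some infinite geometric progression with ratio $K_0$ therefore consists of good scales.

Fix $\eta>0$ and an integer $l\ge1$ with $\eta K_0^{l/2}\ge L$. Every large $r$ equals $Kr'$ with $r'$ in this progression and $K_0^l\le K<K_0^{l+1}$. Thus

$$\limsup_{r\to\infty}g_r(\eta)\le K_0^{l+1}A_1\exp(-c_1\eta^2K_0^l).$$

Letting $l\to\infty$ shows that $g_r(\eta)\to0$ for every $\eta>0$.

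**Step 4: the leverages vanish.** Put $z_i=S_n^{-1/2}\mathbf x_i$. Step 3 gives $\max_i\|z_i\|=o_p(1)$. By (A.2), the matrix $\sum_iz_iz_i^T/(1+\|z_i\|^2)$ has mean $I$. Each of its entries has variance at most

$$nE\{q_n/(1+q_n)\}^2\le d\eta^2+g_n(\eta)$$

for every $\eta>0$. Hence $\sum_iz_iz_i^T\succeq\{1-o_p(1)\}I$, and $h_n\le\{1+o_p(1)\}\max_i\|z_i\|^2=o_p(1)$. ∎

*Proof of Corollary 1.* Replacing $m$ observations changes a difference of two objective values by at most $2m$. A minimizer for the modified sample therefore satisfies $L_n(\tilde\beta-\beta)\le2m$, where $L_n$ is computed from the original sample. Thus $n\rho(\tilde\beta-\beta)\le(4m+2Z_n)/\kappa$. The law of $Z_n$ does not depend on $\beta$, so Lemma 2 gives (3.2) with $C_0=6/\kappa$.

Now assume (3.1), and write $T_n=T_n(\tilde\beta)$. Put $w_i=(X^TX)^{-1/2}\mathbf x_i$, so that $\mathbf x_i^T\tilde\delta=w_i^TT_n$, $\sum_iw_iw_i^T=I$ and $\|w_i\|^2\le h_n$. These relations imply

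$$D_n(\tilde\delta)\ge\min(\|T_n\|^2,1/h_n).$$

By Lemma 3, $T_n=O_p(1)$. Expanding the estimating equation gives

$$\sum_iw_i\psi(\varepsilon_i)=\Big\{\sum_i\psi'(\varepsilon_i)w_iw_i^T\Big\}T_n+O(h_n^{1/2}\|T_n\|^2).$$

Given $X$, the matrix in braces has mean $aI$ and entrywise variance at most $Cdh_n$. The left side converges to $N(0,bI)$ by the Lindeberg theorem, applied conditionally on $X$. This proves that (iii) implies (i). Resistance of $\tilde\beta$ shows that (i) implies (ii), and Theorem 2 shows that (ii) implies (iii). ∎

*Proof of Theorem 3 (i).* Put $\hat\delta=\hat\beta-\beta_0$. Comparing (1.1) at $\hat\beta$ and $\beta_0$, and using (A.4), gives

$$L_n(\hat\delta)\le\omega_n\sum_{j\in\mathcal A}\frac{\min(|\beta_{0j}|,|\hat\delta_j|)}{|\tilde\beta_j|}\le O_p(\omega_n)\rho(\hat\delta)^{1/2}.$$

Lemma 2 now gives $n\rho(\hat\delta)=O_p(1)$. By Lemma 3, $\hat\delta=O_p(n^{-1/2})$ and $D_n(\hat\delta)=O_p(1)$. So far (3.4) has not been used.

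Fix $j\notin\mathcal A$, and write

$$t_n=\sqrt n\,\omega_n,\qquad N_n=\Big(\sum_ix_{ij}^2\Big)^{1/2},\qquad G_n=\sum_ix_{ij}\psi(\varepsilon_i).$$

By (3.4), $E\min(1,N_n^2/t_n^2)\le nE\min(1,x_j^2/t_n^2)\to0$, so $N_n=o_p(t_n)$. Given $X$, $G_n$ has mean zero and variance $bN_n^2$. Hence

$$\Big|\sum_ix_{ij}\psi(\varepsilon_i-\mathbf x_i^T\hat\delta)\Big|\le|G_n|+CN_nD_n(\hat\delta)^{1/2}=o_p(t_n).$$

If $\hat\beta_j\ne0$, the left side equals $\omega_n/|\tilde\beta_j|=t_n/|\sqrt n\tilde\beta_j|$. Since $\sqrt n\tilde\beta_j=O_p(1)$, this event has probability tending to zero.

The first-order conditions for the active coordinates give

$$\sum_i\mathbf x_{i\mathcal A}\psi(\varepsilon_i-\mathbf x_i^T\hat\delta)=O_p(\omega_n)=o_p(\sqrt n).$$

Applying Lemma 3 to the covariate vector $\mathbf x_{\mathcal A}$ completes the proof. Only the $\sqrt n$-consistency of $\tilde\beta$ was used. ∎

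*Proof of Theorem 3 (ii).* Keep the notation of part (i), and pass to a subsequence on which $nE\min(1,x_j^2/t_n^2)\ge c>0$. Then $Ex_j^2=\infty$, so $N_n/\sqrt n\to\infty$ almost surely. Also $E\exp(-N_n^2/t_n^2)\le e^{-c/2}$, so $P(N_n\ge c't_n)\ge c'$ for some $c'>0$.

For any unit vector $(u_i)$, the sum $\sum_iu_i\psi(\varepsilon_i)$ has mean zero, variance $b$ and a uniformly bounded fourth moment. Its positive part therefore has mean bounded away from zero. The Paley–Zygmund inequality gives $c_2>0$ such that, for all unit vectors,

$$P\Big\{\sum_iu_i\psi(\varepsilon_i)\ge c_2\Big\}\ge c_2.\tag{A.9}$$

Choose $R_n\to\infty$ so slowly that $R_n\sqrt n=o_p(N_n)$. Then

$$\frac1{\sqrt n}\sum_i|x_{ij}|\,\|\mathbf x_{i\mathcal A}\|\le O_p(R_n\sqrt n)+N_n\Big[\frac1n\sum_i\|\mathbf x_{i\mathcal A}\|^21\{|x_{ij}|>R_n\}\Big]^{1/2}=o_p(N_n).\tag{A.10}$$

Define

$$G_n'=\sum_{|x_{ij}|>R_n}x_{ij}\psi(\varepsilon_i),\qquad H_n=\frac1{a\sqrt n}\sum_{|x_{ij}|\le R_n}(\Omega\mathbf x_i)_j\psi(\varepsilon_i).$$

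These are independent given $X$. We have $G_n'=G_n+o_p(N_n)$. Since $E(\Omega\mathbf x)_j^2=\Omega_{jj}<\infty$, Theorem 1 gives $\sqrt n\tilde\beta_j=H_n+o_p(1)$.

On the event $\{\hat\beta_{\mathcal A^c}=0,\ \tilde\beta_j\ne0\}$, the first-order condition for coordinate $j$, together with (A.10) and $\hat\delta=O_p(n^{-1/2})$, requires

$$|G_n'|\le\frac{t_n}{|\sqrt n\tilde\beta_j|}+o_p(N_n).\tag{A.11}$$

Because $\Omega_{jj}>0$, (A.9) supplies $c_3>0$ such that $P(|H_n|\ge2c_3\mid X)\ge c_2$ with probability tending to one. We claim that, along a further subsequence and for some $\eta,p>0$,

$$P(|G_n|>t_n/c_3+2\eta N_n)\ge p.\tag{A.12}$$

If $N_n/t_n$ is not tight, this follows from (A.9) with $\eta=c_2/4$.

If $N_n/t_n$ is tight, then so is $G_n/t_n$, and we pass to a weak limit. A limit of row sums of an i.i.d. triangular array is infinitely divisible, and a nondegenerate infinitely divisible law has unbounded support (Feller, 1971, Chapters VI and XVII). Our limit charges both open half-lines, by (A.9) applied with both signs and the bound $P(N_n\ge c't_n)\ge c'$. Hence $\liminf P(|G_n|>2t_n/c_3)>0$. Tightness of $N_n/t_n$ gives (A.12) for small $\eta$.

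By (A.12) and conditional independence, the event

$$\{|G_n'|>t_n/c_3+\eta N_n,\ |H_n|\ge2c_3\}$$

has probability at least $c_2p-o(1)$. On this event, apart from a set of vanishing probability, $|\sqrt n\tilde\beta_j|\ge c_3$ and (A.11) fails. Therefore $\limsup_nP(\hat\beta_{\mathcal A^c}\ne0)\ge c_2p$. ∎

*Proof of Theorem 3 (iii).* Comparison with $\beta_0$ gives

$$L_n(\hat\delta)+\omega_n\#\{j:\hat\beta_j\ne0\}\le\omega_n|\mathcal A|.$$

By Lemma 2 and (A.4), $\hat\beta$ is consistent, so it includes all active variables with probability tending to one. Any additional variable would then force $\omega_n\le-L_n(\hat\delta)\le Z_n$, an event of vanishing probability. When the selected set is $\mathcal A$, $\hat\beta_{\mathcal A}$ minimizes the unpenalized loss in that submodel, and Theorem 1 applies. ∎

*Proof of Remark 2.* Replacing $\gamma$ by $\gamma_n$ changes $L_n(\delta)$ by at most

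$$o_p(n^{-1/2})\sum_i\tau(\mathbf x_i^T\delta)\le o_p(1)D_n(\delta)^{1/2},$$

uniformly in $\delta$. By (A.5), $\sum_{l\ge0}4^{-l}\sup_{B_{2^l}}D_n$ has bounded mean. Hence $D_n(\delta)^{1/2}\le O_p(1)\{1+n\rho(\delta)\}$ uniformly, and Lemma 2 persists with $\kappa/4$ in place of $\kappa/2$.

Any score $\sum_ic_i\psi(Y_i-\mathbf x_i^T\beta)$ changes by at most $o_p(1)(\sum_ic_i^2)^{1/2}$. This is $o_p(\sqrt n)$ in the hypothesis of Lemma 3, and $o_p(N_n)$ in the first-order condition for an inactive coordinate. The proofs of Theorems 1 and 3 allow errors of these orders. ∎

*Proof for Example 2.* Relabel the observations so that $x_1>\dots>x_n$. The errors remain i.i.d. The smallest uniform order statistics, multiplied by $n$, converge to the points of a Poisson process. So for each fixed $K$, with probability tending to one, $x_i\ge n^4x_{i+1}$ for all $i\le K$. It follows that $h_n\to1$ and $T_n(\tilde\beta)=x_1\tilde\delta\{1+o_p(1)\}$.

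Let $J=\#\{i:|x_i\tilde\delta|>n^{-2}\}$. These gaps and $D_n(\tilde\delta)=O_p(1)$ give $J=O_p(1)$. With $\chi(t)=e^{-t^2/\gamma}$, the point $\tilde\delta$ maximizes

$$\Lambda(\delta)=\sum_i\chi(\varepsilon_i-x_i\delta)-\sum_{i\ge2}\chi(\varepsilon_i),$$

and $\Lambda(\varepsilon_1/x_1)=1+o_p(1)$.

At $\tilde\delta$, the terms of the first sum with $i>J$ differ from their values at zero by $O(1/n)$ in total. Those with $i<J$ sum to $o_p(1)$, since $|x_i\tilde\delta|>n^2$. On $\{J\ge2\}$ we thus have $\Lambda(\tilde\delta)\le1-\chi(\varepsilon_2)+o_p(1)$, so $P(J\ge2)\to0$. On $\{J\le1\}$ we have $\Lambda(\tilde\delta)=\chi(\varepsilon_1-x_1\tilde\delta)+o_p(1)$. Hence $x_1\tilde\delta=\varepsilon_1+o_p(1)$, which gives the stated limit. ∎
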